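# On the Gain of Index Coding over Multiplexing Coding in AWGN Broadcast Channels with Receiver Message Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter asks how much rate an AWGN broadcast channel with receiver message side information loses when only multiplexing coding and superposition coding are used. Each receiver requests one private message. Codebooks are i.i.d. Gaussian, and arbitrary rate splitting, time sharing and optimal decoding are allowed. With three receivers, the worst-case loss is a factor of exactly $3/2$. When the side information is mutual and forms a perfect graph, nothing is lost at equal noise variances. Over all variances and all perfect graphs with clique number at most $\omega$, however, the worst-case factor is $(1+o(1))\ln\omega$. Finally, for any number of receivers, we show that a side information configuration loses nothing on every channel if and only if it avoids two three-receiver patterns.

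## I. Introduction

We study additive white Gaussian noise broadcast channels (AWGN BCs) in which each receiver may already hold messages meant for others. Asadi, Ong and Johnson [1] found that multiplexing coding can replace index coding with two receivers, but not always with three. We ask how much this replacement can cost, and for which side information it costs nothing.

### A. Background

A multiplexed codebook has a separate codeword for each value of a message tuple $[M_2,M_3]$. Index coding first compresses the tuple, for instance to $M_2\oplus M_3$. A receiver that knows one of the two messages has the same number of candidates in both cases. A receiver that knows neither, and must remove the codeword as interference, has more candidates under multiplexing.

Wu [2] found the two-receiver capacity region. Building on [3], the letter [1] achieved it by multiplexing and superposition alone. It also solved the three-receiver channel in which receivers 2 and 3 know each other's messages and the strongest receiver knows nothing. There it showed that some natural multiplexing schemes incur an extra rate constraint, and it stated without proof that other message combinations are also suboptimal.

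For three receivers with private messages, Yoo et al. [4] approximated the capacity region within a constant gap. Sima and Chen [5] determined it for 46 of the 64 configurations, and Asadi et al. [6] for 52. These works do not bound the whole class of multiplexing schemes.

Two other lines of work are relevant. The limits of random codes under optimal decoding were characterized for interference networks in [7]–[9], and our Lemma 1 adapts those results. In noiseless index coding, time sharing among cliques is optimal when the side information graph is perfect [10], [11]. Multiplexing serves a clique as well as XOR does, so one might expect index coding to be unnecessary on these graphs.

### B. Contributions

All our results concern private messages, and schemes that multiplex and superpose i.i.d. Gaussian codebooks. The *gain* is the factor by which the rate region of these schemes must be scaled to contain the capacity region.

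1. For three receivers, the supremum of the gain is $3/2$, and the configuration of [1] is extremal (Theorem 2).
2. For mutual side information forming a perfect graph with clique number at most $\omega$, the supremum lies between $1+\ln\omega$ and $\ln\omega+O(\sqrt{\ln\omega})$. The upper bound does not depend on the number of receivers (Theorem 3).
3. The gain is one for every power and all noise variances exactly when the configuration is a *forest*, a property that can be tested on triples of receivers (Theorems 1 and 4).
4. We find the exact channel parameters for which the example of [1] has gain above one (Theorem 5).

The lower bounds in the first two items use only XOR followed by superposition, so those gains are due to index coding.

## II. Channel Model and Multiplexing Schemes

Receiver $i\in\{1,\dots,L\}$ observes $Y_i^{(n)}=X^{(n)}+Z_i^{(n)}$, where the noise is i.i.d. $\mathcal N(0,N_i)$ and $\sum_l E(X_l^2)\le nP$. The variances $N_i>0$ may be in any order. The messages $M_1,\dots,M_L$ are independent and uniform. Receiver $i$ wants $M_i$, of rate $R_i$ nats, and knows a set $\mathcal K_i$ of other messages. We call $(\mathcal K_1,\dots,\mathcal K_L)$ the *configuration*, denote the capacity region by $\mathcal C$, and write

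$$U_i=\{j:M_j\notin\mathcal K_i\},\qquad C(x)=\tfrac12\ln(1+x),\qquad c_i=C(P/N_i).$$

If $R\in\mathcal C$, its restriction to a subset of receivers lies in the capacity region of those receivers alone, since the other messages can be revealed to everyone.

A *multiplexing scheme* consists of the following finite data, which do not depend on $n$.

- Each $M_i$ is split into a set $S_i$ of independent submessages with given rates.
- The block is split into slots of given relative lengths.
- Each slot has several layers, and each layer has a power and a set of submessages. The total power, averaged over the slots, is at most $P$.

A layer has one codeword for each joint value of its submessages. All symbols of all codewords are independent zero-mean Gaussians, with variance equal to the power of their layer. In each slot the transmitter sends the sum of the selected codewords. A submessage may occur in any number of layers and slots.

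The scheme is *reliable* if its error probability under optimal decoding, averaged over the codebooks, tends to zero. Let $\mathcal R$ be the closure of the set of nonnegative tuples dominated by the rates of reliable schemes. It is a convex subset of $\mathcal C$. The gain of a channel and the worst-case gain of a configuration are

$$\gamma=\inf\{g\ge1:\mathcal C\subseteq g\mathcal R\},\qquad \Gamma=\sup_{P,N_1,\dots,N_L}\gamma .$$

*Remark 1:* The codebook distribution must be restricted for the question to have content, because every code has the form $x^{(n)}([M_1,\dots,M_L])$. We use the Gaussian distribution, as [1] does.

For a set $A$ of submessages, let $r(A)$ be its total rate. Pick a slot with probability equal to its relative length, and let $p(A)$ be the total power of the layers in that slot that contain a member of $A$. Put

$$F_i(A)=E\,C\big(p(A)/N_i\big).$$

This is nondecreasing in $A$. Since $E\,p(A)\le P$, we have $F_i(A)\le c_i$.

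**Lemma 1.** *In a reliable scheme, let $V\supseteq S_i$ be a set of submessages unknown to receiver $i$. There is a set $B\subseteq V\setminus S_i$ such that*

$$r(A\setminus B)\le F_i(A)-F_i(A\cap B)\quad\text{for all }A\subseteq V. \tag{1}$$

The proof is in Appendix A. The set $B$ can be thought of as the submessages that receiver $i$ treats as noise.

In our constructions, a layer *on the interval* $[t',t'')\subseteq[0,P)$ has power $t''-t'$, and the layers below it have total power at most $t'$. If $t'\le N_i$, then

$$C\Big(\frac{t''-t'}{t'+N_i}\Big)\ge C\Big(\frac{t''}{N_i}\Big)-\frac{\ln2}{2}\ge c_i-C\Big(\frac P{t''}\Big)-\frac{\ln2}{2}. \tag{2}$$

## III. Where Index Coding Brings No Gain

We call a configuration a *forest* if, for every $i$, the sets $U_j$ with $j\in U_i$ are contained in $U_i$ and are totally ordered by inclusion. Examples include all two-receiver configurations, no side information, and full side information.

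In a forest, write $j\prec i$ if $U_j\subsetneq U_i$, or if $U_j=U_i$ and $(N_j,j)$ lexicographically precedes $(N_i,i)$. Then:

- $j\prec i$ implies $j\in U_i$;
- $U_i$ is totally ordered by $\prec$;
- $j\in U_i$ and $N_j<N_i$ imply $j\prec i$.

Let $\mu$ be the measure $dt\,d\nu/(2(t+\nu)^2)$ on the positive quadrant, so that

$$\mu\big([t',t'')\times(N,\infty)\big)=C\Big(\frac{t''-t'}{t'+N}\Big). \tag{3}$$

Given $b_1,\dots,b_L\ge0$, define

$$Q_i=[0,b_i)\times(N_i,\infty),\qquad E_i=Q_i\setminus\bigcup_{j\prec i}Q_j .$$

**Theorem 1.** *For a forest configuration, $\mathcal R=\mathcal C$. This region consists of the rate tuples satisfying $R_i\le\mu(E_i)$ for all $i$, for some $b_1,\dots,b_L\in[0,P]$.*

We give the scheme here and the converse in Appendix B.

*Proof (Achievability):* Cut $[0,P)$ at the points $b_i$, and put one layer on each resulting interval $[t',t'')$. This layer multiplexes one submessage of each $M_j$, of rate $(1-\epsilon)\mu(E_j\cap\{t'\le t<t''\})$.

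Fix $i$. Let $a_i=\max\{b_j:j\prec i,\ N_j\le N_i\}$, with $a_i=0$ if there is no such $j$. Then $E_i\subseteq\{t\ge a_i\}$. The sets $E_j$ with $j\in U_i$ are disjoint. Their parts with $t\ge a_i$ lie in $\{\nu>N_i\}$, because $N_j<N_i$ forces $b_j\le a_i$.

By (3), in each layer with $t'\ge a_i$, the total rate unknown to receiver $i$ is below $C((t''-t')/(t'+N_i))$. Receiver $i$ therefore decodes these layers successively from the top, and recovers all of $M_i$. Let $\epsilon\to0$. ∎

## IV. How Much Index Coding Can Gain

### A. Groups of Receivers with Unequal Noise

We first identify channels on which multiplexing schemes are essentially no better than time sharing.

Consider $k\ge2$ disjoint groups of receivers. Group 1 is a single receiver, and each other group has $\omega\ge2$ members. Members of a group know each other's messages and know no message of a later group. Any remaining side information, and any further receivers, are arbitrary. Each group has a common noise variance, and in this subsection $N_j$, $c_j$ and $F_j$ refer to group $j$.

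**Lemma 2.** *Suppose that $c_1\ge\dots\ge c_k\ge c_1/\omega$. If a tuple in $\mathcal R$ gives rate at least $\rho_j$ to every member of group $j$, then*

$$\sum_{j=1}^k\frac{\rho_j}{c_j}\le1+\frac{k}{2c_k}. \tag{4}$$

*Proof:* It suffices to consider a reliable scheme. We first show that, for every $A$ and every $j<k$,

$$\frac{F_j(A)}{c_j}\ge\frac{F_{j+1}(A)-1/2}{c_{j+1}}. \tag{5}$$

Put $u=C(x/N_{j+1})$ and $\kappa=N_{j+1}/N_j\ge1$. Then $C(x/N_j)=\frac12\ln(1+\kappa(e^{2u}-1))$ is concave in $u$ and vanishes at $u=0$. Hence $C(x/N_j)/c_j\ge u/c_{j+1}$ for $x\le P$. For $x>P$, we have $C(x/N_j)\ge c_j$ and $u\le c_{j+1}+\frac12\ln(x/P)$. In both cases,

$$\frac{C(x/N_j)}{c_j}\ge\frac{C(x/N_{j+1})-x/(2P)}{c_{j+1}}.$$

Taking expectations with $x=p(A)$ gives (5).

For a member $v$ of group $j$, let $V_v$ consist of $S_v$ and all submessages of later groups. Let $B_v$ be the set given by Lemma 1. Choose a representative $v_j$ of each group uniformly and independently, and define

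$$A_1=V_{v_1},\qquad A_{j+1}=A_j\cap B_{v_j}\cap V_{v_{j+1}}\ \ (j<k),\qquad A_{k+1}=\varnothing .$$

By (1), $r(A_j\setminus B_{v_j})\le F_j(A_j)-F_j(A_{j+1})$. Dividing by $c_j$, summing, and using (5) gives

$$\sum_{j=1}^k\frac{r(A_j\setminus B_{v_j})}{c_j}\le\frac{F_1(A_1)}{c_1}+\frac{k}{2c_k}\le1+\frac{k}{2c_k}. \tag{6}$$

Each submessage of group 1 has weight $1/c_1$ on the left. Now take a submessage of group $l\ge2$, and condition on $v_1,\dots,v_{l-1}$. If it lies in $A_j\setminus B_{v_j}$ for some $j<l$, its weight is at least $1/c_1\ge1/(\omega c_l)$. Otherwise it lies in $A_{l-1}\cap B_{v_{l-1}}$. It then has weight $1/c_l$ when $v_l$ is the receiver that requests it, which has probability $1/\omega$.

In either case its expected weight is at least $1/(\omega c_l)$. Group $l$ has total rate at least $\omega\rho_l$, so averaging (6) gives (4). ∎

Index coding is not subject to (4). Choose the variances so that $c_j=s\,\omega^{(k-j)/(k-1)}$, with $s$ large. Set $t_0=0$, $t_j=N_{j+1}$ for $0<j<k$, and $t_k=P$. Send the XOR of the messages of group $j$ in a layer on $[t_{j-1},t_j)$.

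Each group can decode the layers of all later groups and then its own. By (2), every member of group $j$ obtains rate $c_j-c_{j+1}-\ln2$, where $c_{k+1}=0$. Comparing with (4) as $s\to\infty$, every configuration containing such groups satisfies

$$\Gamma\ge1+(k-1)\big(1-\omega^{-1/(k-1)}\big). \tag{7}$$

**Theorem 2.** *(i) Suppose that $\omega\ge2$ receivers know each other's messages, and that the only other receiver knows none of them. Then $\Gamma=2-1/\omega$.*

*(ii) Every three-receiver configuration has $\Gamma\le3/2$. Equality holds for the configuration of [1],*

$$\mathcal K_1=\varnothing,\qquad\mathcal K_2=\{M_3\},\qquad\mathcal K_3=\{M_2\}. \tag{8}$$

*Proof:* The lower bounds are (7) with $k=2$. For the upper bounds, let $R\in\mathcal C$. Keep the rates of any two receivers, or of a set of receivers who all know each other's messages, and set the other rates to zero. By Theorem 1, the resulting tuple is in $\mathcal R$.

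In (i), give weight $1/\omega$ to each pair containing the additional receiver, and weight $1-1/\omega$ to the set of $\omega$ receivers. The weighted tuples sum to $R$, and the weights sum to $2-1/\omega$. In (ii), give weight $1/2$ to each of the three pairs. Convexity of $\mathcal R$ completes the proof. ∎

### B. Perfect Side Information Graphs

Side information is *mutual* if $M_j\in\mathcal K_i$ exactly when $M_i\in\mathcal K_j$. Joining each such pair by an edge gives a graph $G$ on the receivers.

We use the following form of the perfect graph theorem, due to Lovász, Fulkerson and Chvátal [12, Ch. 9]. If $G$ is perfect, and weights $z_i\ge0$ sum to at most $T$ on every independent set, then there is a random clique, possibly empty, that contains each $i$ with probability $z_i/T$.

**Theorem 3.** *Let the side information be mutual, with a perfect graph of clique number at most $\omega$. If all noise variances are equal, then $\gamma=1$. For arbitrary variances and every $0<\epsilon<1/2$,*

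$$\gamma\le\frac{(1+\sqrt h)^2}{1-2\epsilon}+4+\ln\frac1\epsilon,\qquad h=\ln\Big(1+\frac{\omega+1}{\epsilon}\Big). \tag{9}$$

*The supremum $\Gamma_\omega$ of $\Gamma$ over these graphs, with any number of receivers, satisfies*

$$1+\ln\omega\le\Gamma_\omega\le\ln\omega+O\big(\sqrt{\ln\omega}\big)\qquad(\omega\ge2). \tag{10}$$

*Proof:* A disjoint union of cliques is perfect, so letting $k\to\infty$ in (7) gives the lower bound in (10). The upper bound follows from (9), with $\epsilon=1/\ln\omega$ for $\omega\ge8$. For the other claims, fix $R\in\mathcal C$ and put $z_i=R_i/c_i$.

*Step 1: Independent sets.* The rates on an independent set $I$ lie in the capacity region of the AWGN BC without side information [13]. Hence $\sum_{i\in I:\,c_i\le c}R_i\le c$ for every $c>0$. Also, $R_i\le P_i/(2N_i)$ for some powers with $\sum_{i\in I}P_i\le P$. Writing $1/c_i=1/b+\int_{c_i}^b c^{-2}dc$, the first fact gives

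$$\sum_{i\in I:\ a\le c_i\le b}z_i\le1+\ln(b/a)\qquad(0<a\le b). \tag{11}$$

One multiplexed layer serves all members $i$ of a clique at rates approaching $c_i$. With equal variances, (11) allows $T=1$, and time sharing among cliques gives $R\in\mathcal R$.

*Step 2: Receivers with $c_i<1/\epsilon$.* If $c_i\le C(1)$, concavity gives $c_i\ge C(1)P/N_i$, so $z_i\le P_i/(P\ln2)$. Apply (11) to the range $[C(1),1/\epsilon]$. On any independent set, the weights of the receivers with $c_i<1/\epsilon$ then sum to at most

$$\frac1{\ln2}+1+\ln\frac1{\epsilon C(1)}\le T_0:=4+\ln\frac1\epsilon .$$

Time sharing among cliques gives these receivers the rates $R_i/T_0$.

*Step 3: Serving separated cliques together.* From now on, consider only receivers with $c_i\ge1/\epsilon$. Let $J_1,\dots,J_m$ be nonempty cliques such that $c_i\ge e^hc_j$ whenever $i\in J_l$ and $j\in J_{l-1}$. We claim that all their members can be served together at rates $(1-2\epsilon)c_i$.

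Set $t_0=P$ and $t_l=\min_{i\in J_l}N_i$. This sequence is decreasing. Put layer $l$ on $[t_l,t_{l-1})$, and let it multiplex all messages of $J_1\cup\dots\cup J_l$.

A receiver $i\in J_l$ knows the other messages of $J_l$. It treats layers $l+1,\dots,m$ as noise, and decodes $M_i$ and the messages of the earlier cliques by joint typicality. Every wrong candidate has an independent codeword in layer $l$. It therefore suffices that the total decoded rate be below $C((t_{l-1}-t_l)/(t_l+N_i))$.

For $l=1$, this limit is at least $c_i-\ln2>(1-2\epsilon)c_i$ by (2). For $l>1$, we have $C(P/t_{l-1})\le e^{-h}c_i$, so the limit is at least

$$c_i-\frac{c_i}{e^h-1}-\frac{\ln2}{2}.$$

The earlier cliques have total rate at most $\omega c_i/(e^h-1)$. Since $(\omega+1)/(e^h-1)=\epsilon$ and $\epsilon c_i\ge1$, the claim follows.

*Step 4: Choosing the cliques.* We use the shifting technique of [14]. Let $w=\sqrt h$, and draw $\theta$ uniformly from $[0,w+h)$. Consider the windows $\theta+q(w+h)+[0,w]$ for $q\in\mathbb Z$.

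For each window, (11) provides a random clique among the receivers with $\ln c_i$ in that window, containing each of them with probability $z_i/(1+w)$. The nonempty chosen cliques satisfy the hypothesis of Step 3. Overall, receiver $i$ is chosen with probability

$$\frac{w}{w+h}\cdot\frac{z_i}{1+w}=\frac{z_i}{(1+\sqrt h)^2}.$$

Time sharing among the finitely many possible families of cliques gives rates $R_i/T_1$, where $T_1=(1+\sqrt h)^2/(1-2\epsilon)$. Combining this with Step 2 yields $R/(T_0+T_1)\in\mathcal R$, which proves (9). ∎

*Remark 2:* Over perfect graphs on $L$ receivers, the largest $\Gamma$ is $(1+o(1))\ln L$. The upper bound uses $\omega\le L$. For the lower bound, apply (7) with $k-1=\lceil\ln^2L\rceil$ and $\omega=\lfloor(L-1)/(k-1)\rfloor$, leaving the other receivers isolated.

## V. Exactly Where Multiplexing and Superposition Suffice

**Theorem 4.** *For any number of receivers, the following are equivalent.*

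*(a) $\mathcal R=\mathcal C$ for every $P$ and all $N_1,\dots,N_L$, in any order.*

*(b) The configuration is a forest.*

*(c) No three distinct receivers $i,j,k$ form either of these patterns:*

- *Pattern I: $j$ and $k$ know each other's messages, and $i$ knows neither message.*
- *Pattern II: $M_i\notin\mathcal K_j$ and $M_j\notin\mathcal K_k$, but $M_i\in\mathcal K_k$.*

The proof needs one more property of multiplexing schemes. Suppose that two receivers operate on the curved boundary of the two-receiver region. The stronger one must then have enough capacity for every message it does not know.

**Lemma 3.** *Let $N_j<N_k$, $M_j\notin\mathcal K_k$ and $0<a<P$. If $R\in\mathcal R$ has*

$$R_j=C\Big(\frac a{N_j}\Big),\qquad R_k=C\Big(\frac{P-a}{a+N_k}\Big),$$

*then $\sum_{i\in U_j}R_i\le c_j$.*

*Proof:* Take a sequence of reliable schemes whose rates $R'$ satisfy $\liminf R_i'\ge R_i$ for all $i$. In each scheme, apply Lemma 1 to receiver $j$ with $V=\bigcup_{i\in U_j}S_i$, obtaining $B$. Apply it also to receiver $k$ with $V=S_j\cup S_k$, obtaining $B'\subseteq S_j$. Write $x=p(B)$ and $y=p(B')$. Then

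$$\begin{aligned}R_j'+R_k'-r(B')&\le c_k-E\,C(y/N_k),\\ R_k'&\le c_k-E\,C(y/N_k),\\ r(B')&\le E\,C\big(y/(x+N_j)\big).\end{aligned}$$

The first line is (1) at receiver $k$ with $A=V$. The second follows from it, because $r(B')\le R_j'$. The third is (1) at receiver $j$ with $A=B\cup B'$, using $p(B\cup B')\le x+y$.

Put $\lambda=(a+N_k)/(a+N_j)>1$. Adding the three lines with weights $1$, $\lambda-1$ and $1$ gives

$$R_j'+\lambda R_k'\le\lambda c_k+E\,\psi(x),\qquad \psi(x)=\max_{y\ge0}\Big[C\Big(\frac y{x+N_j}\Big)-\lambda C\Big(\frac y{N_k}\Big)\Big]. \tag{12}$$

The maximum exists because the bracket tends to $-\infty$. At $x=0$, its derivative in $y$ has the sign of $a-y$. Thus $\psi(0)>0$ and $\lambda c_k+\psi(0)=R_j+\lambda R_k$.

The bracket vanishes at $y=0$ and is strictly decreasing in $x$ for $y>0$. Hence $\psi$ is nonincreasing, and $\psi(\delta)<\psi(0)$ for every $\delta>0$. By (12), $\eta=\Pr(x>\delta)$ tends to zero along the sequence. Since $Ex\le P$, Jensen's inequality gives

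$$F_i(B)\le C(\delta/N_i)+\eta\,C\big(P/(\eta N_i)\big),$$

where the last term is zero if $\eta=0$. As $\delta$ is arbitrary, $F_i(B)\to0$ for every $i$.

Lemma 1 at receiver $i$ with $V=S_i$ gives $r(B\cap S_i)\le F_i(B)$, so $r(B)\to0$. Finally, (1) at receiver $j$ with $A=V$ gives $\sum_{i\in U_j}R_i'\le c_j+r(B)$. ∎

*Proof of Theorem 4:* Pattern II is absent exactly when $j\in U_k$ always implies $U_j\subseteq U_k$. Given this, $U_j$ and $U_k$ are incomparable exactly when $j$ and $k$ know each other's messages. Hence (b) and (c) are equivalent. Theorem 1 shows that (b) implies (a).

It remains to show that each pattern rules out (a). Pattern I gives $\Gamma\ge3/2$ by (7). For Pattern II, rename $i,j,k$ as $1,2,3$. Take $P=2$ and $(N_1,N_2,N_3)=(1,4,9)$, and give all other receivers rate zero.

Send $[M_1,M_3]$ with power one. Send $M_2$ with power one, dirty-paper coded [15] against the first signal. This scheme achieves all rates with

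$$R_1+R_3<C(1/2),\qquad R_2<C(1/4),\qquad R_3<C(1/10),$$

and uses no side information other than $M_1\in\mathcal K_3$. It is the case $\alpha=1/2$, $\beta=0$ of [6, Thm. 2], where the scheme is credited to Oechtering et al. Therefore

$$(R_1,R_2,R_3)=\Big(\tfrac12\ln\tfrac{15}{11},\ \tfrac12\ln\tfrac54,\ \tfrac12\ln\tfrac{11}{10}\Big)$$

lies in $\mathcal C$. If it were in $\mathcal R$, Lemma 3 with $j=2$, $k=3$ and $a=1$ would give $R_1+R_2\le\frac12\ln\frac32$. But $R_1+R_2=\frac12\ln\frac{75}{44}$, which is larger. ∎

*Remark 3:* Under mutual side information, the two patterns coincide up to relabeling, and the forests are the complete multipartite graphs. These graphs have $\Gamma=1$, and every other graph has $\Gamma\ge3/2$.

Lemma 3 also settles the example of [1] for each individual channel.

**Theorem 5.** *For configuration (8) with $N_1\le N_2\le N_3$, we have $\mathcal R=\mathcal C$ if and only if $N_1=N_3$ or*

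$$\frac1{P+N_1}\ge\frac1{P+N_2}+\frac1{P+N_3}. \tag{13}$$

*Proof:* Let $d_i(a)=\int_a^P dt/(2(t+N_i))$. By [1, Thm. 2], $\mathcal C$ consists of the triples dominated by $(C(a/N_1),d_2(a),d_3(a))$ for some $a\in[0,P]$. If $N_1=N_3$, time sharing between $M_1$ and $[M_2,M_3]$ achieves all of them.

Suppose that (13) holds. The ratios $(t+N_1)/(t+N_i)$ are nondecreasing in $t$, so (13) also holds with any $t\in[0,P]$ in place of $P$. Hence $d_2+d_3\le d_1$. Receiver 1 can then decode and remove a layer carrying $[M_2,M_3]$ on $[a,P)$, and decode $M_1$ on $[0,a)$. This achieves $\mathcal C$.

Suppose instead that $N_1<N_3$ and (13) fails. For $a<P$ close to $P$, we have $d_2+d_3>d_1$, and so $C(a/N_1)+d_2+d_3>c_1$. Lemma 3 with $j=1$ and $k=3$ excludes this triple from $\mathcal R$. ∎

## VI. Conclusion

For private messages and Gaussian codebooks, every configuration in which multiplexing and superposition can fall short already contains three receivers that show it. The worst-case loss is a factor of $3/2$ with three receivers. On perfect graphs it arises only from unequal noise, and it is asymptotic to the logarithm of the clique number. The exact value of $\Gamma_\omega$ remains open, as does the analogue of Theorem 4 for a prescribed order of the noise variances.

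## Appendix

### A. Proof of Lemma 1

We ignore the rounding of slot lengths and codebook sizes, which contributes $o(n)$. Write $Y=Y_i^{(n)}$ and $\phi(A)=F_i(A)-r(A)$, and let $\Phi$ denote the codebooks. For a set $W$ of submessages, put $I_n(W)=I(M_W;Y\mid M_{W^c},\Phi)$. We claim that

$$\lim_{n\to\infty}\frac1nI_n(W)=r(W)+\min_{A\subseteq W}\phi(A). \tag{14}$$

For the upper bound, $I_n(W)\le n\,r(W\setminus A)+I_n(A)$. Given $M_{A^c}$ and $\Phi$, the layers that avoid $A$ can be subtracted from $Y$. The Gaussian entropy bound then gives $I_n(A)\le nF_i(A)$.

For the lower bound, let $f$ be the density of $Y$ given $(M_{W^c},\Phi)$. It is a uniform mixture of $e^{nr(W)}$ Gaussian densities, one for each candidate value of $M_W$. Condition on the sent messages, their layer codewords, and $Y$.

A candidate that differs from the sent value exactly on $A$ has fresh independent codewords in all layers meeting $A$. Its density at $Y$ therefore has conditional mean $g_A(Y)$. Here $g_A$ is the Gaussian density centered at the sum of the sent layers avoiding $A$, with symbol variance $p(A)+N_i$ in each slot. There are at most $e^{nr(A)}$ such candidates, so Jensen's inequality gives

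$$E\ln f(Y)\le|W|\ln2+E\max_{A\subseteq W}\big[\ln g_A(Y)-n\,r(W\setminus A)\big].$$

Each $\ln g_A(Y)$ is a constant minus half a $\chi^2_n$ variable. Its mean is $-h(Z_i^{(n)})-nF_i(A)$, and its variance is $n/2$. Exchanging the expectation with the finite maximum thus costs $O(\sqrt n)$. Since $I_n(W)=-E\ln f(Y)-h(Z_i^{(n)})$, this proves (14).

The submessages $M_{V^c}$ include the side information of receiver $i$. By Fano's inequality,

$$I_n(V)-I_n(V\setminus S_i)=I(M_i;Y\mid M_{V^c},\Phi)=nR_i-o(n).$$

By (14), the minimum of $\phi$ over subsets of $V$ is attained at some $B\subseteq V\setminus S_i$. For $A\subseteq V$, the inequality $\phi(B)\le\phi(A\cup B)$ reads

$$r(A\setminus B)\le E\,C\Big(\frac{p(A\cup B)-p(B)}{p(B)+N_i}\Big).$$

The numerator is at most $p(A)-p(A\cap B)$, and $p(B)\ge p(A\cap B)$. This gives (1). ∎

### B. Converse of Theorem 1

We follow the outline of Bergmans' converse [13], using Costa's entropy power inequality [16]. Let $Y_N=X^{(n)}+\sqrt N Z^{(n)}$, with $Z^{(n)}$ standard Gaussian and independent of the input. For an input of finite second moment, Costa's inequality states that $\exp(2h(Y_N)/n)$ is concave in $N>0$.

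Fix a code. Let $D_i=\{i\}\cup\{j:j\prec i\}$ and $D_0=\varnothing$. The predecessors of $i$ form a chain, so $D_i\setminus\{i\}=D_{\pi(i)}$, where $\pi(i)$ is the last predecessor, or $0$ if there is none. Define

$$I_i(N)=\frac1nI\big(X^{(n)};Y_N\mid M_{D_i^c}\big),\qquad e_i(N)=Ne^{2I_i(N)} .$$

In particular, $I_0=0$. The function $e_i$ is a geometric mean of entropy powers, one for each value of $M_{D_i^c}$. A geometric mean of positive concave functions is concave, so $e_i$ is concave.

The difference

$$I_i(N)-I_{\pi(i)}(N)=\frac1nI(M_i;Y_N\mid M_{D_i^c})$$

is nonnegative and nonincreasing in $N$. Let $\rho_i$ be its value at $N_i$. Since $D_i\subseteq U_i$, Fano's inequality gives $\rho_i\ge R_i-\epsilon_n$, where $\epsilon_n\to0$ along a reliable sequence of codes.

Choose the numbers $b_i\ge0$, predecessors first, so that $\mu(E_i)=\rho_i$. This is possible because $\mu(E_i)$ is continuous and unbounded in $b_i$ and vanishes at zero. Put

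$$H_i=\bigcup_{j\in D_i}Q_j,\qquad f_i(N)=\mu\big(H_i\cap\{\nu>N\}\big).$$

We prove by induction, starting from $f_0=0$, that $I_i(N)\ge f_i(N)$ for all $N>0$. Let $N^*=\min\{N_j:j\prec i,\ b_j\ge b_i\}$, with $N^*=\infty$ if there is no such $j$. There are three cases.

- If $N\le N_i$, then $f_i(N)=f_{\pi(i)}(N)+\rho_i\le I_i(N)$.
- If $N\ge N^*$, then $E_i$ has no point with $\nu>N$. Hence $f_i(N)=f_{\pi(i)}(N)\le I_i(N)$.
- Suppose that $N_i<N<N^*$. At every height $\nu\in(N_i,N^*)$, the section of $H_i$ is $[0,b_i)$. By (3), $Ne^{2f_i(N)}$ is a constant multiple of $N+b_i$ on this interval. If $N^*<\infty$, the concave function $e_i$ dominates this affine function at both endpoints, and hence between them. If $N^*=\infty$, the constant is one. The function $e_i(N)-N$ is nonnegative and concave on $(0,\infty)$, so it is nondecreasing. It is at least $b_i$ at $N_i$, and therefore also beyond $N_i$.

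This completes the induction. Finally,

$$C(P/N_i)\ge I_i(N_i)\ge f_i(N_i)\ge\mu(Q_i)=C(b_i/N_i),$$

so $b_i\le P$. The region in Theorem 1 is closed, by continuity of $\mu(E_i)$ and compactness of $[0,P]^L$. Letting $n\to\infty$ completes the converse. ∎
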